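# GLOBAL CONVERGENCE OF RANDOM NEWTON-LIKE METHODS FOR REGULAR POLYNOMIAL SYSTEMS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ complex polynomial equations of the same degree in $n$ unknowns, with simple zeros and no zeros at infinity. Suppose the relative errors of a Newton-like method are drawn independently and uniformly from the operator ball of radius $\upsilon$, where $1/3\le\upsilon<1$. We prove that the method converges almost surely to a zero from every point where the Jacobian is invertible. The constant $1/3$ is best possible in every dimension and every norm. Scalar relaxation behaves differently: the radius needed to exclude bounded traps is less than $1$ in each dimension, but tends to $1$ as the dimension grows.

*Mathematics Subject Classification*: 65H10, 65J15, 32H50, 37H10.

*Key words and phrases*: Newton-like methods, Convergence ball, Global convergence, Random iteration, Polynomial systems.

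## 1. Introduction

Let $f$ be a holomorphic map between complex Banach spaces $X$ and $Y$. A Newton-like method for the equation

$$f(x)=0 \tag{1.1}$$

starts from a point $x_0$ and sets

$$x_{k+1}=x_k-B_k^{-1}f(x_k),\qquad k=0,1,\dots, \tag{1.2}$$

with invertible operators $B_k$. Its departure from Newton's method is measured by the affine invariant condition

$$\|B_k^{-1}f'(x_k)-I\|\le\upsilon<1. \tag{1.3}$$

We write $B(x,r)$ for the open ball of radius $r$ about $x$. A zero $x^*$ is *simple* if $f'(x^*)$ is invertible.

The exact convergence ball of Newton's method under Lipschitz conditions is known from Traub and Woźniakowski [1] and Wang [2]. Chen and Sun [3] gave convergence balls for (1.2) under (1.3); see also [4]. For a Lipschitz constant $L$, and with no assumption on $B_k$ beyond (1.3), their radius is $2(1-\upsilon)/((3-\upsilon)L)$. It guards against the worst choice of the $B_k$, so it shrinks as $\upsilon$ grows. We ask how large the convergence domain is for a typical choice.

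For polynomials in one variable of degree at least four, McMullen [5] showed that no complex rational iteration is generally convergent. Sumi [6] showed that randomness removes this obstruction. If the $\lambda_k$ are independent and uniform in $|\lambda-1|\le\upsilon$, with $1/2<\upsilon<1$, then $z_{k+1}=z_k-\lambda_kf(z_k)/f'(z_k)$ converges almost surely to a root from every noncritical point. For systems there are generally convergent algorithms of a different kind [7], but the global behavior of Newton's method is intricate even for two quadratics [8]. Another randomization, for minimization on a torus, is analyzed in [9].

Call a polynomial map $f:\mathbb C^n\to\mathbb C^n$ *regular* of degree $d\ge2$ if

$$f=F+\text{terms of degree}<d,\qquad F\text{ homogeneous of degree }d,\qquad F^{-1}(0)=\{0\}. \tag{1.4}$$

A generic system of $n$ equations of degree $d$ is regular. We prove the following.

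- For regular systems with simple zeros, random errors that satisfy (1.3) and fill the ball of relative radius $1/3$, in the sense of (2.2) below, give almost sure convergence from every noncritical point. The time needed to reach a convergence ball has a geometric tail (Theorem 3.3).
- In any complex Banach space, if $\upsilon>1/3$, no bounded open set on which the Newton correction is defined and bounded away from zero is invariant under all steps allowed by (1.3) (Theorem 3.1).
- The constant $1/3$ is sharp in every complex space. The convergence theorem fails over the reals, and it fails for equations of unequal degrees (Section 4).
- The errors must be allowed to be operators. For scalar relaxation in $\mathbb C^n$, $n\ge2$, the critical radius for bounded traps lies between $1-6(\log n)/n$ and $1-10^{-6}n^{-3/2}$ (Theorem 5.2). Hence no radius $\upsilon<1$ makes Sumi's scheme work in all dimensions.

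The idea that large noise merges the components of an attracting cycle is Sumi's. His proof rests on dynamics on the Riemann sphere. We use a holomorphic fixed point theorem to produce the overlap, and separate arguments to control the iteration near infinity and near the critical hypersurface.

## 2. Preliminaries

Let $\Omega$ be the set where $f(x)\ne0$ and $f'(x)$ is invertible. For $x\in\Omega$ put

$$s(x)=f'(x)^{-1}f(x),\qquad N(x)=x-s(x),\qquad Q(x)=B\big(N(x),\tfrac13\|s(x)\|\big).$$

A *chain* is a sequence $y_0,\dots,y_m$, $m\ge1$, with $y_i\in\Omega$ and $y_{i+1}\in Q(y_i)$ for $i<m$. The endpoints of the chains from a given point form an open set.

**Lemma 2.1.** *The points that a step (1.2), (1.3) can reach from $x\in\Omega$ are exactly $N(x)+\|s(x)\|\xi$ with $\|\xi\|\le\upsilon$. Each simple zero has a convergence ball, in which every such step reduces the error by a fixed factor less than $1$. If $X=Y=\mathbb C$, so does each zero of finite multiplicity.*

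*Proof.* With $E=B_k^{-1}f'(x)-I$, the new point is $N(x)-Es(x)$. Conversely, given $\xi$, choose a functional $\ell$ of norm one with $\ell(s(x))=\|s(x)\|$. Then take $E=-\ell(\cdot)\xi$ and $B_k=f'(x)(I+E)^{-1}$.

Near a zero of multiplicity $m$ of the stated kinds, $s(x)=(x-x^*)/m+o(\|x-x^*\|)$. The error is therefore multiplied by at most $1-(1-\upsilon)/m+o(1)$. ∎

**Lemma 2.2.** (Earle and Hamilton [10]) *Let $D$ be a nonempty bounded connected open set in a complex Banach space. If $h:D\to D$ is holomorphic and $h(D)$ has positive distance from the complement of $D$, then $h$ has a fixed point.*

The next lemma is Bernstein's inequality. It follows from the maximum principle on complex lines through $a$.

**Lemma 2.3.** *If a polynomial $p$ of degree at most $m$ satisfies $|p|\le M$ on $B(a,r)\subset\mathbb C^n$, then $|p(y)|\le M\max\{1,\|y-a\|/r\}^m$ for all $y$.*

In the rest of this section $X=Y=\mathbb C^n$, with any norm, and $f$ is entire with $J=\det f'\not\equiv0$. Thus $\Omega$ is open and its complement has measure zero. The letters $c,C$ denote positive constants that may change from line to line.

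A *random Newton-like method* is a random sequence with given $x_0\in\Omega$ and

$$x_{k+1}=N(x_k)+\|s(x_k)\|\xi_k,\qquad \|\xi_k\|\le\upsilon,\qquad \tfrac13\le\upsilon<1. \tag{2.1}$$

We require that, conditionally on $\mathcal F_k=\sigma(x_0,\dots,x_k)$, the vector $\xi_k$ has a density $p_k$ with

$$p_k\le C_0,\qquad p_k(\xi)\ge p(\xi)\quad\text{for }\|\xi\|<\tfrac13. \tag{2.2}$$

Here $C_0$ is a fixed constant and $p$ is a fixed positive continuous function on $B(0,1/3)$. Independence is not assumed. Almost surely all $x_k$ lie in $\Omega$.

**Lemma 2.4.** *Let $f$ be regular of degree $d$, and put $\nu=n(d-1)$. Then $f$ is proper and onto, $\det F'\not\equiv0$, and for $x\in\Omega$ and $\varepsilon>0$,*

$$\|s(x)\|\ge c_\varepsilon(1+\|x\|)\quad\text{if }\|f(x)\|\ge\varepsilon, \tag{2.3}$$

$$\|x\|\le C(1+\|N(x)\|), \tag{2.4}$$

$$\|s(x)-x/d\|\le C(1+\|x\|)^{\nu}/|J(x)|. \tag{2.5}$$

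*Proof.* Since $\|F(x)\|\ge c\|x\|^d$, both $F$ and $f$ are proper. Proper holomorphic self-maps of $\mathbb C^n$ are onto, and their Jacobians do not vanish identically [11, Chapter 15].

For (2.3), use $f=f's$, the bound $\|f'(x)\|\le C(1+\|x\|)^{d-1}$, and $(1+\|x\|)^d\le C(1+\|f(x)\|)$.

Euler's identity $F'(x)x=dF(x)$ gives

$$f'(x)N(x)=(d-1)F(x)+O\big((1+\|x\|)^{d-1}\big),$$

and (2.4) follows. It also shows that $f(x)-f'(x)x/d$ has degree at most $d-1$. Cramer's rule now gives (2.5). ∎

Put $q=1-1/d$. By (2.5), if $\rho_j\to\infty$, $y_j/\rho_j\to z$ and $\det F'(z)\ne0$, then $y_j\in\Omega$ for large $j$ and

$$s(y_j)/\rho_j\to z/d,\qquad N(y_j)/\rho_j\to qz. \tag{2.6}$$

Let $\Omega_k$ be the set of $x$ with $x,N(x),\dots,N^{k-1}(x)\in\Omega$, and let $\Omega_0=\mathbb C^n$. These sets are Zariski open, and they are nonempty by (2.6). The next proof sums over preimages, a standard device in holomorphic dynamics.

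**Lemma 2.5.** *Let $f$ be regular, $S=B(a,r)$, and $W=\bigcup_{k\ge0}\{x\in\Omega_k:N^k(x)\in S\}$. There is $C_1>1$ such that $W$ meets the shell $\rho\le\|x\|\le C_1\rho$ for every large $\rho$.*

*Proof.* We first show that $W$ is unbounded. Suppose $W\subset B(0,R)$, and fix $k$. The closure $\Gamma$ of $\{(x,N^k(x)):x\in\Omega_k\}$ is an irreducible algebraic variety of dimension $n$. By (2.4),

$$\|x\|\le C(1+\|y\|)\qquad\text{for }(x,y)\in\Gamma,$$

with $C$ depending on $k$. So the projection $(x,y)\mapsto y$ is proper on $\Gamma$, and is therefore an analytic cover of $\mathbb C^n$ [12, §3.7]. This means that, outside a proper analytic subset, its fiber consists of a fixed number $m$ of locally holomorphic branches $x^{(1)}(y),\dots,x^{(m)}(y)$, whose graphs are dense in $\Gamma$.

Let $\ell$ be a functional of norm one, and put $P_j(y)=\sum_i\ell(x^{(i)}(y))^j$. By the theorems of Riemann and Liouville, $P_j$ is a polynomial of degree at most $j$. A point $(x,y)\in\Gamma$ with $y\in S$ has $x\in\overline W$, so $|P_j|\le mR^j$ on $S$. Lemma 2.3 gives

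$$|P_j(y)|\le mR^j\max\{1,\|y-a\|/r\}^j.$$

The series $\sum_{j\ge0}P_j(y)t^j=\sum_i(1-t\ell(x^{(i)}(y)))^{-1}$ has radius of convergence $1/\max_i|\ell(x^{(i)}(y))|$. As $\ell$ is arbitrary, density yields

$$\|x\|\le R\max\{1,\|N^k(x)-a\|/r\},\qquad x\in\Omega_k.$$

Take $x=\rho z$ with $\det F'(z)\ne0$ and let $\rho\to\infty$. By (2.6), $1\le Rq^k/r$. This is false for large $k$, so $W$ is unbounded.

Now let $\rho\ge1$ with $S\subset B(0,\rho)$, and choose $x\in W$ with $\|x\|\ge\rho$. Let $x'$ be the last point of norm at least $\rho$ on its orbit to $S$. Then $x'\in W$, and $\|x'\|\le C(1+\rho)\le2C\rho$ by (2.4). ∎

**Lemma 2.6.** *Let $f$ be regular and let $S$ be an open ball. There is $R$ such that from every $x\in\Omega$ with $\|x\|>R$ some chain ends in $S$.*

*Proof.* Otherwise there are $y_j\in\Omega$, with $\|y_j\|\to\infty$, from which no chain ends in $S$. Let $U_j$ be the set of endpoints of chains from $y_j$. Newton steps prolong chains, so $U_j\cap W=\emptyset$.

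Put $\rho_j=\|s(y_j)\|$. By (2.3), $\rho_j\to\infty$ and $N(y_j)/\rho_j$ is bounded. We may assume that $N(y_j)/\rho_j\to b$. Let $\Lambda$ be the open set of points that have a neighborhood $O$ with $\rho_jO\subset U_j$ for all large $j$. It contains $B(b,1/3)$.

If $z\in\Lambda$ and $\det F'(z)\ne0$, then $Q(\rho_jz)\subset U_j$ for large $j$. Hence (2.6) gives

$$B\big(qz,\|z\|/(3d)\big)\subset\Lambda.$$

Such $z$ are dense in $\Lambda$, so this inclusion holds for every $z\in\Lambda$. For the sets $\Lambda_k=q^{-k}\Lambda\setminus\{0\}$ it says that

$$z\in\Lambda_k\ \Longrightarrow\ B\Big(z,\frac{\|z\|}{3(d-1)}\Big)\subset\Lambda_{k+1}.$$

Thus the $\Lambda_k$ increase, and their union is open and closed in the connected set $\mathbb C^n\setminus\{0\}$. By compactness, some $\Lambda_k$ contains the shell $1\le\|z\|\le C_1$. Again by compactness, $U_j$ contains the shell $q^k\rho_j\le\|x\|\le C_1q^k\rho_j$ for large $j$. This contradicts Lemma 2.5. ∎

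**Lemma 2.7.** *Consider a random Newton-like method and an open set $G$.*

(i) *If some chain from $x_0$ ends in $G$, then the method visits $G$ with positive probability.*

(ii) *Suppose that from every point of $\Omega$ some chain ends in $G$. For each $H\ge1$ there are $m\ge1$ and $\beta>0$ such that*

$$\mathbb P(x_j\in G\text{ for some }k<j\le k+m\mid\mathcal F_k)\ge\beta$$

*whenever $\|N(x_k)\|+\|s(x_k)\|\le H$ and $\|s(x_k)\|\ge1/H$.*

*Proof.* Let $h_0$ be the indicator of $G$. Define $h_{i+1}=1$ on $G$, $h_{i+1}=0$ outside $G\cup\Omega$, and

$$h_{i+1}(x)=\int_{\|\xi\|<1/3}h_i\big(N(x)+\|s(x)\|\xi\big)\,p(\xi)\,d\xi,\qquad x\in\Omega\setminus G.$$

These functions take values in $[0,1]$ and increase with $i$. By Fatou's lemma they are lower semicontinuous. Hence $h_i(x)>0$ if a chain of $i$ steps leads from $x$ to $G$. By (2.2) and induction, $h_i(x_l)$ is a lower bound for the probability, given $\mathcal F_l$, that one of $x_l,\dots,x_{l+i}$ lies in $G$. This proves (i).

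In (ii), $x_{k+1}$ lies in $\overline{B(0,H)}$ and has conditional density at most $C_0H^{2n}$. So there is a fixed compact set $K\subset\Omega$ that contains $x_{k+1}$ with conditional probability at least $1/2$. The increasing open sets $\{h_i>0\}$ cover $K$, so some $h_i$ has a positive minimum $2\beta$ on $K$. Take $m=i+1$. ∎

## 3. Convergence Domain of Newton-like Methods

**Theorem 3.1.** *Let $U$ be a nonempty bounded open set in a complex Banach space $X$. Let $s:U\to X$ be holomorphic, and put $N(x)=x-s(x)$. Suppose $\upsilon>1/3$ and*

$$B\big(N(x),\upsilon\|s(x)\|\big)\subset U\qquad\text{for all }x\in U. \tag{3.1}$$

*Then $\inf_U\|s\|=0$.*

*Proof.* Suppose $\delta=\inf_U\|s\|>0$. The map $N$ sends each component of $U$ into a component, and $N(U)$ has distance at least $\upsilon\delta$ from the complement of $U$. Since $N$ has no fixed point, Lemma 2.2 shows that

$$N\text{ maps no component of }U\text{ into itself.} \tag{3.2}$$

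So far we have used only $\upsilon>0$.

By (3.1), $M=\sup_U\|s\|$ is finite. Choose $b\in U$ with $\upsilon\|s(b)\|>M/3$. Put $a=N(b)$ and $P=B(a,\upsilon\|s(b)\|)\subset U$. The map $z\mapsto a+s(z)/3$ sends $P$ strictly inside itself. By Lemma 2.2 there is $z\in P$ with

$$z=a+\tfrac13s(z),\qquad\text{so that}\qquad N(z)=a-\tfrac23s(z).$$

The point $a-s(z)/3$ lies both in $P$ and in $B(N(z),\upsilon\|s(z)\|)$. Thus $z$ and $N(z)$ belong to the same component of $U$, contrary to (3.2). ∎

In finite dimensions the endpoint $\upsilon=1/3$ can be included, and the set may meet the critical hypersurface.

**Theorem 3.2.** *Let $f:\mathbb C^n\to\mathbb C^n$ be entire with $J\not\equiv0$, and let $K$ be a compact set containing no zero of $f$. Then from every point of $\Omega$ some chain ends outside $K$.*

*Proof.* Suppose that the open set $U$ of endpoints of chains from some point lies in $K$. For $x\in U$ with $J(x)\ne0$ we have $Q(x)\subset U$, so $s$ is bounded on these points. By Riemann's theorem $s$ extends holomorphically to $U$. By continuity, $Q(x)\subset U$ and $f(x)=f'(x)s(x)$ for all $x\in U$. Therefore $\delta=\inf_U\|s\|>0$, and (3.2) holds.

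Let $M=\sup_U\|s\|$. Choose $b_j\in U$ and positive numbers $t_j$ with

$$\|s(b_j)\|\to M,\qquad t_j\to\tfrac13,\qquad t_jM<\tfrac13\|s(b_j)\|.$$

Put $a_j=N(b_j)$. Lemma 2.2 gives $z_j\in Q(b_j)$ with $z_j=a_j+t_js(z_j)$. Along a subsequence, $a_j\to a$ and $s(z_j)\to w$, where $\delta\le\|w\|\le M$. Then $N(z_j)\to a-2w/3$. The balls

$$P_0=B(a,M/3),\qquad P_1=B(a-2w/3,\|w\|/3)$$

are the limits of $Q(b_j)$ and $Q(z_j)$, so they lie in $U$. Let $U_0$ and $U_1$ be their components. For large $j$ we have $z_j\in Q(b_j)\subset U_0$ and $N(z_j)\in P_1$. Hence $N(U_0)\subset U_1$.

Consider the curve

$$\gamma(t)=a-w/3+tw+t^2u,\qquad t\in\mathbb C,$$

where $u$ is chosen so that $J(\gamma(1))\ne0$. Then $N\circ\gamma$ is meromorphic. For small real $t$, the point $\gamma(t)$ lies in $P_0$ if $t>0$ and in $P_1$ if $t<0$. So $N\circ\gamma$ is bounded for small real $t\ne0$, and has no pole at $0$.

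Its value at $0$ lies in $U$, because $N(U)$ has distance at least $\delta/3$ from the complement of $U$. Consequently $N(U_0)$ and $N(U_1)$ lie in the same component, which must be $U_1$. This contradicts (3.2). ∎

We now come to the main result.

**Theorem 3.3.** *Let $f$ be a regular polynomial map of $\mathbb C^n$, with any norm, and let $(x_k)$ be a random Newton-like method (2.1), (2.2). For $\varepsilon>0$ let $T$ be the first $k$ with $\|f(x_k)\|<\varepsilon$. There are $C>0$ and $\kappa\in(0,1)$, independent of $x_0\in\Omega$, such that*

$$\mathbb P(T>k)\le C\big(1+\|x_0\|+\|s(x_0)\|\big)\kappa^k,\qquad k=0,1,\dots, \tag{3.3}$$

$$\mathbb E\,T\le C\log\big(2+\|x_0\|+\|s(x_0)\|\big). \tag{3.4}$$

*If all zeros of $f$ are simple, or if $n=1$, then $x_k$ converges almost surely to a zero. If $\|x_0\|$ is large enough, each simple zero is the limit with positive probability.*

*Proof.* We show that $G=\{\|f\|<\varepsilon\}$ can be reached from everywhere, and that the iteration keeps returning to a set where Lemma 2.7 applies.

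*Step 1: from every point of $\Omega$ some chain ends in $G$.* As $f$ is onto, $G$ contains a ball $S$. Take $R$ from Lemma 2.6, and apply Theorem 3.2 to $K=\overline{B(0,R)}\setminus G$. We obtain a chain that ends in $G$ or at a point of norm greater than $R$. In the second case, move the endpoint slightly into $\Omega$ and prolong the chain by Lemma 2.6.

*Step 2: a drift inequality.* Put

$$g(x)=\|N(x)\|+\upsilon\|s(x)\|,\qquad V_k=g(x_k)^{1/\nu},\qquad \theta=1-\frac{1-\upsilon}{d}<1.$$

Condition on $\mathcal F_k$, assume $T>k$, and let $\sigma=1+g(x_k)$. By (2.1), $\|x_{k+1}\|\le g(x_k)$. By (2.3), $\sigma\le C\|s(x_k)\|$. So $z=x_{k+1}/\sigma$ lies in the unit ball and has a density bounded independently of $x_k$.

For $y\in\Omega$ we have $g(y)\le\theta\|y\|+2\|s(y)-y/d\|$. Thus (2.5) gives

$$g(x_{k+1})\le\theta g(x_k)+\frac{C}{|\sigma^{-\nu}J(\sigma z)|}. \tag{3.5}$$

Choose linear coordinates in which $\det F'$ does not vanish at the first basis vector. Then

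$$\sigma^{-\nu}J(\sigma z)=b\prod_{i=1}^{\nu}(z_1-\zeta_i),$$

where $b\ne0$ is a constant and the $\zeta_i$ depend on $\sigma,z_2,\dots,z_n$. By the inequality of arithmetic and geometric means,

$$|\sigma^{-\nu}J(\sigma z)|^{-1/\nu}\le\frac{|b|^{-1/\nu}}{\nu}\sum_{i=1}^{\nu}\frac1{|z_1-\zeta_i|}.$$

The integral of the right side over a fixed disc in $z_1$ is bounded uniformly in the $\zeta_i$. Raise (3.5) to the power $1/\nu\le1$ and take expectations. With $\theta_1=\theta^{1/\nu}$ we get

$$\mathbb E(V_{k+1}\mid\mathcal F_k)\le\theta_1V_k+C\qquad\text{on }\{T>k\}.$$

By iteration there is $C_2>0$ such that, for every $m\ge1$,

$$\mathbb E\big(V_{k+m}\mathbf 1_{T>k+m}\mid\mathcal F_k\big)\le\theta_1V_k+C_2\qquad\text{on }\{T>k\}. \tag{3.6}$$

*Step 3: the tail estimate.* We use the weighting that Hairer and Mattingly [13] employ for Harris' theorem. Put $\theta_2=(1+\theta_1)/2$. Choose $H>0$ with $\theta_1V+C_2\le\theta_2V$ for $V>H$.

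On the event $\{T>k,\ V_k\le H\}$, the vectors $N(x_k)$ and $s(x_k)$ are bounded, and $\|s(x_k)\|\ge c_\varepsilon$. By Step 1 and Lemma 2.7(ii), there are $m$ and $\beta>0$ with $\mathbb P(T\le k+m\mid\mathcal F_k)\ge\beta$ on this event. Set

$$\gamma=\frac{\beta}{2C_2},\qquad Z_k=(1+\gamma V_k)\mathbf 1_{T>k}.$$

By (3.6), on $\{T>k\}$,

$$\mathbb E(Z_{k+m}\mid\mathcal F_k)\le\begin{cases}1-\beta/2+\theta_1\gamma V_k,&V_k\le H,\\ 1+\theta_2\gamma V_k,&V_k>H.\end{cases}$$

In both cases the right side is at most $\kappa_1Z_k$, where

$$\kappa_1=\max\Big\{1-\frac\beta2,\ \theta_1,\ \frac{1+\theta_2\gamma H}{1+\gamma H}\Big\}<1.$$

Hence $\mathbb P(T>jm)\le\kappa_1^j(1+\gamma V_0)$. Since $V_0\le1+g(x_0)$, this proves (3.3). Summing over $k$ the minimum of $1$ and the right side of (3.3) gives (3.4).

*Step 4: convergence.* The zeros form a compact algebraic set, so they are finite in number. If they are simple, or if $n=1$, each has a convergence ball by Lemma 2.1. Since $f$ is proper, these balls cover $G$ when $\varepsilon$ is small. Then $T<\infty$ implies convergence. For the last assertion, apply Lemmas 2.6 and 2.7(i) to the convergence ball of the given zero. ∎

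**Remark.** The method uses no line search or merit function, and each step is within relative distance $\upsilon$ of the full Newton step. Estimate (3.3) involves only the steps before time $T$. So if the zeros are simple and $\varepsilon$ is small, one may switch to Newton's method at time $T$ and finish with quadratic convergence. The constants depend on $f$, $\varepsilon$, the norm and the data in (2.1), (2.2). We claim no bound that is polynomial in $n$ and $d$.

## 4. Corollaries of the Main Results

**Corollary 4.1.** *Fix $n$, a norm on $\mathbb C^n$, and $0<\upsilon<1$. Let the matrices $E_k$ be independent and uniform in $\{\|E\|\le\upsilon\}$, and let $B_k=f'(x_k)(I+E_k)^{-1}$. The following are equivalent.*

(i) *$\upsilon\ge1/3$.*

(ii) *For every regular $f$ with simple zeros, and every $x_0$ with $J(x_0)\ne0$, the method (1.2) converges almost surely to a zero.*

*Proof.* Assume (i). We have $\xi_k=-E_ku$ with $u=s(x_k)/\|s(x_k)\|$. So $p_k(\xi)$ is proportional to the volume of the section $\{E:\|E\|\le\upsilon,\ -Eu=\xi\}$, which has real dimension $2n(n-1)$.

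The central section is the largest, by the Brunn–Minkowski inequality. The section over $\xi$ contains an operator of norm $\|\xi\|$, as in Lemma 2.1. It therefore contains a translate of the central section scaled by $1-\|\xi\|/\upsilon$. Hence

$$(1-\|\xi\|/\upsilon)^{2n(n-1)}p_k(0)\le p_k(\xi)\le p_k(0),\qquad\|\xi\|<\upsilon.$$

Integration bounds $p_k(0)$ above and below, independently of $u$. Thus (2.2) holds, and Theorem 3.3 gives (ii). The converse follows from Example 1 below. ∎

For $n=1$ this is Sumi's scheme with uniform noise, and Theorem 3.3 allows multiple roots there.

**Corollary 4.2.** *Let $f:\mathbb C^n\to\mathbb C^n$ be entire with $J\not\equiv0$. Almost surely, a random Newton-like method is unbounded or accumulates at a zero of $f$. If all zeros are simple, it is almost surely unbounded or convergent to a zero.*

*Proof.* Let $K_j=\{\|x\|\le j,\ \|f(x)\|\ge1/j\}$, and suppose $x_k\in K_j$. Then $\|s(x_k)\|$ is bounded below. If $\|s(x_k)\|>2j/(1-\upsilon)$, the next step leaves $K_j$. Otherwise Theorem 3.2 and Lemma 2.7(ii) give a fixed positive probability of leaving $K_j$ within a fixed number of steps.

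So almost surely the sequence is contained in no $K_j$. A bounded sequence in $\Omega$ with this property accumulates at a zero. If that zero is simple, Lemma 2.1 gives convergence. ∎

The following examples show that the hypotheses are needed. In them we use one observation. A polynomial map $f$ of $\mathbb C^n$ can be approximated in $C^1$ on any compact set by regular maps with simple zeros, namely by

$$f(x)+t(x_1^d,\dots,x_n^d)-y. \tag{4.1}$$

Here $d>\max\{1,\deg f\}$, $t>0$ is small, and $y$ is a small noncritical value of $f+t(x_1^d,\dots,x_n^d)$.

**Example 1.** *The constant $1/3$ is sharp in every complex Banach space.* Let $\upsilon<1/3$, and choose $R<R'<1$ with $\upsilon(2+R)<R$. Take a unit vector $u$ and a functional $\ell$ with $\|\ell\|=\ell(u)=1$. By Runge's theorem there is a polynomial $\chi$ arbitrarily close to $\pm1$ on the discs $|z\mp1|\le R'$. Put

$$f(x)=x+\chi(\ell(x))\,u.$$

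On $\overline{B(\pm u,R)}$ the map $f$ is $C^1$-close to $x\pm u$. There $N(x)$ is close to $\mp u$, and $\|s(x)\|$ is close to $\|x\pm u\|\in[2-R,2+R]$. So every step satisfying (1.3) maps each of the two closed balls into the interior of the other. No Newton-like sequence starting there converges. In $\mathbb C^n$ this persists under (4.1).

**Example 2.** *Over the reals no $\upsilon<1$ suffices.* Identify the Euclidean plane with $\mathbb C$. For $0<r<2$ put

$$f(re^{i\varphi})=r^2e^{i(\varphi-\psi(r))},\qquad \psi'(r)=\frac{2\tau(r)}r,\qquad \tau(r)=\sqrt{r^{-2}-\tfrac14}.$$

This is a real local diffeomorphism. Along the vector $(\frac12+i\tau)x$, the derivatives of $r$ and $\varphi$ are $r/2$ and $\tau$, so the derivative of $f$ is $f$. Thus

$$s(x)=(\tfrac12+i\tau)x,\qquad \|s(x)\|=\|N(x)\|=1.$$

If $\upsilon<\upsilon'<1$, every real step satisfying (1.3) maps the annulus $|r-1|\le\upsilon'$ into its interior. This persists when $f$ is replaced by a $C^1$-close real polynomial map. We may take that map of the form (4.1), with $y$ real and $d$ odd. It then has Brouwer degree one, and hence a real zero. But it has no zero in the annulus, which the iterates never leave.

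**Example 3.** *Equality of the degrees cannot be dropped.* In $\mathbb C^2$ with the maximum norm, let

$$f(z,w)=(z,\ z^2-\eta w^2+1),\qquad 0<\eta<1.$$

The zeros are simple, and the two leading forms vanish together only at the origin. We have

$$s(z,w)=\Big(z,\ \frac{z^2+\eta w^2-1}{2\eta w}\Big).$$

Suppose $x_k=(z,w)$ and $\rho=\|s(x_k)\|\ge1$. Then $\eta|w|^2\le2\eta|w|\rho+2\rho^2$, so $|w|\le3\rho/\sqrt\eta$. Write $\xi_k=(\xi',\xi'')$. The first coordinate of $x_{k+1}$ is $\rho\xi'$, and the second has modulus at most $5\rho/\sqrt\eta$. Hence

$$\|s(x_{k+1})\|\ge\frac{\rho\,|\xi'^2-b|}{10\sqrt\eta},$$

where $b$ depends only on $x_k$ and $\xi''$. By (2.2),

$$\mathbb E\big(\|s(x_{k+1})\|^{-1/2}\mid\mathcal F_k\big)\le C\eta^{1/4}\rho^{-1/2},$$

with $C$ depending only on $C_0$. Choose $\eta$ with $C\eta^{1/4}\le1$. Then $\|s(x_k)\|^{-1/2}$, stopped when it first exceeds $1$, is a supermartingale. Convergence to a zero forces $s(x_k)\to0$. So it has probability at most $\|s(x_0)\|^{-1/2}$, which can be arbitrarily small.

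## 5. Applications to the Newton-Arithmetic Mean and Relaxed Newton Methods

Galligani's Newton-arithmetic mean method [14] uses two splittings of $f'(x)$, with invertible parts $M_1(x)$ and $M_2(x)$. Its inner iteration matrix is

$$H(x)=I-\tfrac12\big(M_1(x)^{-1}+M_2(x)^{-1}\big)f'(x).$$

After $j$ inner iterations it produces the correction $(I-H(x)^j)s(x)$. A convergence ball for this method is given in [3, Theorem 5.1]. A random perturbation of the computed correction makes the convergence global.

**Theorem 5.1.** *Let $f$ be regular with simple zeros. Suppose $M_1,M_2$ are Borel measurable and $H(x)$ has spectral radius less than $1$ for every $x\in\Omega$. Let $j_k$ be the least $j$ with $\|H(x_k)^j\|\le1/6$, and set*

$$w_k=\big(I-H(x_k)^{j_k}\big)s(x_k),\qquad x_{k+1}=x_k-w_k+\tfrac35\|w_k\|\zeta_k,$$

*where the $\zeta_k$ are independent and uniform in the unit ball of $\mathbb C^n$. Then for every $x_0\in\Omega$ the sequence converges almost surely to a zero, and (3.3), (3.4) hold.*

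*Proof.* We have $\|w_k-s(x_k)\|\le\|s(x_k)\|/6$. So the vector $\xi_k$ in (2.1) is conditionally uniform in a ball whose center has norm at most $1/6$ and whose radius lies in $[1/2,7/10]$. This ball contains $B(0,1/3)$ and lies in $B(0,13/15)$. Hence (2.1) and (2.2) hold with $\upsilon=13/15$, and Theorem 3.3 applies. ∎

The relaxed Newton method is the case of (1.2) in which $B_k^{-1}f'(x_k)$ is a scalar:

$$N_\lambda(x)=x-\lambda s(x),\qquad \lambda\in\mathbb C,\quad|\lambda-1|\le\upsilon. \tag{5.1}$$

A *trap* for (5.1) is a nonempty open set $U$, with compact closure in $\Omega$, such that $N_\lambda(\overline U)\subset U$ whenever $|\lambda-1|\le\upsilon$. From a point of a trap, no sequence of such parameters leads to a zero.

**Theorem 5.2.** *Let $n\ge2$ and $0<\upsilon<1$.*

(i) *If $\upsilon\ge1-10^{-6}n^{-3/2}$, then no entire map of $\mathbb C^n$ has a trap for (5.1).*

(ii) *If $\upsilon\le1-6(\log n)/n$, then some regular polynomial map of $\mathbb C^n$ with simple zeros has a trap for (5.1).*

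*Proof.* (i) Suppose $U$ is a trap, and put $\delta=1-\upsilon$. We shall find a component of $U$ that $N_\delta$ maps into itself. Its image is then relatively compact in it, so Lemma 2.2 gives a zero of $s$ in $U$. This is a contradiction.

Let $\mathbb B$ be the unit ball of the Euclidean norm $|\cdot|$. As in the definition of the Eisenman–Kobayashi volume [15], put

$$A=\sup\{|\det\phi'(0)|:\ \phi:\mathbb B\to U\text{ holomorphic}\},\qquad 0<A<\infty.$$

An automorphism of $\mathbb B$ that sends $0$ to $\zeta$ has Jacobian determinant of modulus $(1-|\zeta|^2)^{(n+1)/2}$ at $0$ [11, §2.2]. So every holomorphic $\phi:\mathbb B\to U$ satisfies

$$|\det\phi'(\zeta)|\le2A\qquad\text{for }|\zeta|\le r:=(n+1)^{-1/2}. \tag{5.2}$$

Fix $\phi$ with $|\det\phi'(0)|\ge A/2$. For $\lambda\in\mathbb C$ and $z\in\mathbb B$ define

$$\Psi(\lambda,z)=\phi(z)-\lambda s(\phi(z)),\qquad D=\det\partial_z\Psi,\qquad P=\operatorname{adj}(\partial_z\Psi)\,s(\phi(z)).$$

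Both $D$ and $P$ are polynomials of degree at most $n$ in $\lambda$.

Put $\eta=\upsilon/(2n+2)$. Let $|\lambda-1|\le\upsilon n/(n+1)$ and $|\zeta|\le r$, and let $\ell$ be a functional of Euclidean norm at most one. The map

$$z\mapsto\Psi\big(\lambda+\eta\,\ell(z-\zeta),z\big)$$

sends $\mathbb B$ into $U$. Its Jacobian determinant at $\zeta$ is $D(\lambda,\zeta)-\eta\,\ell(P(\lambda,\zeta))$, which has modulus at most $2A$ by (5.2).

Apply Lemma 2.3 in the variable $\lambda$. Since $\upsilon\ge n/(n+1)$, passing to the disc $|\lambda|\le1/n$ costs a factor of at most $(1+1/n)^{3n}<e^3$. Taking the supremum over $\ell$ gives

$$|D|+\eta|P|\le41A\qquad\text{for }|\lambda|\le1/n,\ |z|\le r.$$

The Schwarz lemma now gives $|D(\lambda,z)-D(0,0)|\le82A\max\{n|\lambda|,|z|/r\}$. As $\eta\ge1/(4n+4)$, we obtain

$$|D|\ge A/4,\qquad |P/D|\le656(n+1)\qquad\text{if }\max\{n|\lambda|,|z|/r\}\le\tfrac1{328}. \tag{5.3}$$

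Consider the equation $dz/d\lambda=P/D$ with $z(0)=0$. Our assumption gives $n\delta<1/328$ and $656(n+1)\delta<r/328$. So by (5.3) the solution exists for $0\le\lambda\le\delta$. Along it,

$$\frac{d}{d\lambda}\Psi(\lambda,z(\lambda))=-s(\phi(z))+\partial_z\Psi\,\frac PD=0.$$

Hence $N_\delta(\phi(z(\delta)))=\phi(0)$. Thus $N_\delta$ maps the component containing $\phi(\mathbb B)$ into itself, as required.

(ii) Put $\mu=1-3(\log n)/n$. Then $1/2<\mu<1$, $\upsilon<\mu^2$, and

$$4\mu^{n-1}\le8n^{-3}<(1-\mu)^2. \tag{5.4}$$

Read indices modulo $n$. Define points $a^{(k)}$ by $a^{(k)}_{k-i}=\mu^i$ for $0\le i<n$, and polydiscs

$$K_k=\{y:\ |y_j-a_j^{(k)}|\le\mu a_j^{(k)}\text{ for all }j\}.$$

Let $y\in K_k$. If $j\ne k+1$, then $a_j^{(k+1)}=\mu a_j^{(k)}$, and so

$$|y_j-a_j^{(k+1)}|\le a_j^{(k+1)}/\mu.$$

This also holds for $j=k+1$, because then $|y_j-1|\le1-\mu^{n-1}+\mu^n\le1$. Since $\upsilon<\mu^2$,

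$$y-\lambda\big(y-a^{(k+1)}\big)\in\operatorname{int}K_{k+1}\qquad\text{for }y\in K_k,\ |\lambda-1|\le\upsilon. \tag{5.5}$$

It remains to realize these steps, approximately, by one polynomial map. The set $K=\bigcup_kK_k$ lies in an open polydisc $\Pi$ on which all coordinates have positive real part. The functions $g_k(y)=\log y_k-\log y_{k+1}$ are holomorphic on $\Pi$. Moreover,

$$\Big|\frac{y_k}{y_{k+1}}\Big|\ge\frac{1-\mu}{2\mu^{n-1}}\ \text{ on }K_k,\qquad \Big|\frac{y_k}{y_{k+1}}\Big|\le\frac2{1-\mu}\ \text{ on }K_l,\ l\ne k.$$

By (5.4), a vertical line strictly separates $g_k(K_k)$ from $g_k(\bigcup_{l\ne k}K_l)$. In particular the $K_k$ are disjoint.

Apply Runge's theorem on two disjoint closed rectangles whose interiors contain these two images. Compose with $g_k$ and truncate the Taylor series on $\Pi$. On a fixed neighborhood of $K$, this gives polynomials $\chi_k$ arbitrarily close to $1$ near $K_k$ and to $0$ near the other $K_l$.

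By Cauchy's estimates, the map

$$f(y)=\sum_k\chi_k(y)\big(y-a^{(k+1)}\big)$$

is $C^1$-close to $y-a^{(k+1)}$ on $K_k$. Since $a^{(k+1)}\notin K_k$, we have $K\subset\Omega$, and $s(y)$ is close to $y-a^{(k+1)}$ on $K_k$. By (5.5), the interior of $K$ is a trap. It remains one after the perturbation (4.1). ∎

Thus, for any fixed $\upsilon\in[1/3,1)$ and all large $n$, there is a system with an open set of starting points from which every sequence of scalar relaxations fails. Uniform operator errors of the same size solve that system almost surely, by Corollary 4.1. Part (i) only excludes traps and does not assert global convergence of the scalar scheme. That question, and the exact order of the critical radius between the two bounds, are left open.
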